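# THE PRICE OF INCOMPLETE CAPACITY IN VALUE DECOMPOSITION: A CAPACITY–SAMPLE LAW FOR TABULAR TASKS UNDER PRESCRIBED EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $n$ agents with $m$ actions each, a joint Q value function with complete representational capacity holds about $m^n$ numbers per state. This paper determines how many episodes that capacity saves. We study fully observable tabular tasks with horizon $H$ and $S\ge 2H-2$ states. The learner keeps $b$ bits per state, reads each episode at most $p$ times in ordered sweeps, and explores by choosing from a prescribed menu of distributions over joint actions. We define a combinatorial quantity $\Gamma$ of the menu and prove that the minimax number of episodes for an $\alpha$-optimal policy is $CS\,\Gamma(pb)/\alpha^2$, where $C$ is a coverage coefficient. The bounds match up to factors polynomial in $H$, $n$ and logarithms, provided that the menu has at most $m^n$ members, $b$ is at least logarithmic in the bound, and $\alpha$ is at most a small multiple of $1/(n\ln m)$. The lower bound holds for every mixing function, loss and gradient shaping. For $\epsilon$-greedy exploration at a fixed rate, the sample exponent of the full table is attained exactly when $\ln(pb)$ reaches the entropy of the exploration, up to $o(n)$. Under these conditions the cost of limited capacity is paid once. We also give a larger menu under which it is paid at every transition.

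## 1 Introduction

Value decomposition represents the action-values of a cooperative team by mixing local Q values. The Linear Mixing Function (LMF) of VDN (Sunehag et al., 2017) and the monotonic mixer of QMIX (Rashid et al., 2020) cannot represent every task. This has motivated richer designs, including QPLEX (Wang et al., 2020) and the Mixing for Unbounded Difference (MUD) framework of Anonymous, which is our starting point.

That paper makes two observations beyond its construction. First, complete capacity may go unused, because updates for other joint actions interfere with the representation of the optimal one. Second, for LMF trained on-policy by sarsa, representational error does not build up along a trajectory. Both observations concern particular training rules. They leave open what a small representation costs when the training rule is the best possible. We therefore ask: (1) How many episodes does a learner of a given capacity need to find a near-optimal joint policy? (2) Does the cost of limited capacity accumulate across transitions?

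The answers depend on how the team explores. An exploring team spreads its samples over many joint actions, and a small representation can accumulate evidence about only a few of them at a time. Section 3 turns this into a quantity $\Gamma$ and proves a lower bound. Section 4.1 gives a learner that nearly attains it. Section 4.2 shows that the cost can compound when the exploration menu is very large.

Our contributions, for fully observable finite-horizon tabular tasks, are as follows.

1. We prove a capacity–sample lower bound for every finite exploration menu. It allows adaptive exploration, arbitrary update rules and replay in ordered sweeps.
2. We match it up to polynomial factors in $H$, $n$ and logarithms, for menus of at most $m^n$ members, small $\alpha$ and at least logarithmic capacity. For $\epsilon$-greedy exploration this gives the exact exponential rate in $n$ as a function of capacity.
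3. We exhibit a larger menu under which limited capacity costs a factor exponential in $H$, even with unlimited replay.

## 2 Preliminary

### 2.1 MMDP and Exploration

A task is a Multi-agent Markov Decision Process (MMDP) with joint action set $\mathcal U=\{1,\dots,m\}^n$, where $m\ge2$. Write $A=m^n$. The $S$ states are divided into non-empty layers $\mathcal S_1,\dots,\mathcal S_H$. An episode starts from a fixed distribution on $\mathcal S_1$. Executing $u$ at $s\in\mathcal S_h$ yields a random reward $r\in[0,1]$ and a random successor $s'\in\mathcal S_{h+1}\cup\{\bot\}$, where $\bot$ ends the episode and $\mathcal S_{H+1}=\emptyset$. Rewards are normalized so that $V^*\le1$. The expected return of a policy $\pi:\mathcal S\to\mathcal U$ is $\mathrm{ret}(\pi)$.

**Exploration.** A *menu* is a list $\mu_1,\dots,\mu_J$ of distributions on $\mathcal U$, called *behaviors*. At each training step the learner sees the state and selects a behavior, possibly at random. The joint action is drawn from that behavior and observed. We assume
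$$q:=\min_u\max_j\mu_j(u)>0 .$$

The $\epsilon$-greedy menu has one behavior for each greedy joint action. Under it, each agent independently replaces its greedy action by a uniform one with probability $\epsilon$. Mixtures of these behaviors include every product policy that gives each local action probability at least $\epsilon/m$. Off-policy data drawn from one fixed action distribution is the case $J=1$.

**Coverage.** For a subset $F$ of a layer, let $\mathrm{reach}(F)$ be the largest probability of visiting $F$ that can be obtained by assigning a behavior to each state. A task has *coverage at most $C$* if some optimal policy $\pi^*$ satisfies
$$\Pr\nolimits_{\pi^*}(\text{visit }F)\le C\cdot\mathrm{reach}(F)\quad\text{for all such }F. \tag{1}$$
Every task has coverage at most $q^{-(H-1)}$, since $\pi^*(s)$ can always be executed with probability at least $q$. Thus $1\le C\le q^{-(H-1)}$ is the whole range of interest, and we assume it throughout.

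### 2.2 Value Decomposition with Bounded Capacity

Tabular LMF stores $nm$ numbers per state. MUD with tabular central weights and biases stores at least $m^n$. To treat all mixing functions together, we count writable bits and leave everything else free.

A **$(b,p)$-learner** is given the layers, the menu, $C$ and an accuracy $\alpha$. It plays $K$ episodes under the following rules.

- **Capacity.** It carries only $Sb$ bits from one episode to the next. While playing or replaying an episode, it may use unlimited computation and randomness. Its update rules are arbitrary and may change with time.
- **Replay.** Played episodes are stored at no charge. Between episodes the learner may run *sweeps*, each of which presents some number of the most recent episodes in their original order. The schedule is fixed in advance. Each episode is presented at most $p$ times, counting the time it is played.
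- **Output.** It produces a policy $\hat\pi$ from its final memory.

The learner is *$\alpha$-accurate* on a task if $\mathbb E[\mathrm{ret}(\pi^*)-\mathrm{ret}(\hat\pi)]\le\alpha$. The output is evaluated without exploration.

Network weights, target networks and optimizer states all count toward $Sb$. So does a replay buffer that is accessed in any way other than by sweeps.

## 3 Sample Cost of Limited Capacity

### 3.1 Representation Cost of an Exploration Menu

Suppose the optimal joint action is hidden uniformly in a set $D$, and the learner can follow $M$ joint actions at a time. A sample is useful when the optimal action is both followed and executed. The following quantity is the reciprocal of the best attainable probability of this event, for the worst $D$.

**Definition 3.1.** For $\emptyset\ne D\subseteq\mathcal U$ and an integer $M\ge1$, let
$$\rho(D,M)=\max\{\mu_j(F): j\le J,\ F\subseteq D,\ |F|\le M\}.$$
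The *representation cost* of the menu is
$$\Gamma(M)=\max_{D}\frac{|D|}{\rho(D,M)}. \tag{2}$$

This definition was suggested by the optimal representation ratio of Anonymous, which measures the share of the gradient that the optimal action receives. Unlike that ratio, $\Gamma$ refers to no mixing function.

**Property 3.2.** *(a) $\Gamma$ is non-increasing, $\Gamma(M)\ge A$, and $\Gamma(M')\le\lceil M/M'\rceil\,\Gamma(M)$ for $M'\le M$.*

*(b) There are a partition of $\mathcal U$ into groups $G_l$ of size at most $M$ and behaviors $\mu^{(l)}$ such that the numbers $x_l=\min_{u\in G_l}\mu^{(l)}(u)$ satisfy*
$$\sum_l 1/x_l\le(1+\ln A)^2\,\Gamma(M).$$

The proof is in Appendix A. Our first main result is that no training rule avoids this cost.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Take any menu, $S\ge2H-2$, $1\le C\le q^{-(H-1)}$ and $0<\alpha\le c_0$. A $(b,p)$-learner that is $\alpha$-accurate on all tasks with horizon $H$, $S$ states and coverage at most $C$ must play*
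$$K\ \ge\ c_0\,A^{-32\alpha}\,\frac{CS\,\Gamma(pb)}{\alpha^2} \tag{3}$$
*episodes. For $\alpha\le1/\ln A$, the factor $A^{-32\alpha}$ is at least an absolute constant.*

The proof is in Appendix B. It cuts training into blocks of episodes that communicate only through the learner's memory. The main difficulty is that the learner chooses its own sampling distribution, so it can concentrate on promising actions. We split the samples of each action within a block into an initial part and an excess. The memory limits the information retained about all the initial parts together. Definition 3.1 limits the total excess, however the learner adapts.

### 3.2 Discussions

**$\epsilon$-greedy exploration.** Let $\delta=\epsilon(m-1)/m$ be the probability that an agent departs from its greedy action. Let $\nu_M$ be the total probability of the $\min(M,A)$ most likely joint actions under one behavior. Appendix A shows that
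$$\Gamma(M)=A/\nu_M,\qquad (1-\delta)^n\le\nu_M\le M(1-\delta)^n. \tag{4}$$

Fix $m$ and $\epsilon$, and take $\alpha=1/n$ and $S=H=1$. A method whose networks and replay buffer fit in $e^{o(n)}$ bits, and whose exploration rate stays at least $\epsilon$, needs $(m/(1-\delta))^{n-o(n)}$ episodes on some stochastic matrix game. Changing the mixer or shaping the gradient cannot improve this. By Theorem 4.1 below, a full table needs only $m^{n+o(n)}$.

**Fixed off-policy data.** For a single behavior $\mu$, Appendix A shows that
$$\frac{\Gamma^\circ}{1+\ln A}\le\Gamma(M)\le\Gamma^\circ,\qquad \Gamma^\circ=\max\Big\{\max_u\frac1{\mu(u)},\ \frac1M\sum_u\frac1{\mu(u)}\Big\}. \tag{5}$$
With large capacity the cost is the longest waiting time of any joint action. With small capacity the waiting times add up.

**Related works.** Dou et al. (2022), Chen & Peng (2025) and Anonymous study conditions under which values are additive. Wang et al. (2021) and Tao et al. (2026) study convergence and stable points of particular factorizations. To our knowledge, none of this literature determines sample complexity as a function of capacity.

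The closest lower bounds concern passive data. Shamir (2014) showed that finding one of $N$ hidden signals with $b$ bits can take about $N^2/b$ samples instead of about $N$. Dagan & Shamir (2018) treat multiple passes. The single-state, uniform-exploration case of Theorem 3.3 is a trade-off of this known type. Our proof uses the cut-and-paste property (Bar-Yossef et al., 2004), an inequality of Jayram (2009), and their combination with a per-block information bound as in Braverman et al. (2016). The sub-Gaussian step is in the spirit of Barnes et al. (2020). The new elements are the treatment of adaptively chosen behaviors, the quantity $\Gamma$ for arbitrary menus, and a matching learner for MMDPs.

In streaming bandits (Assadi & Wang, 2020; Agarwal et al., 2022), the learner pulls exactly the arm it selects, so the effect studied here is absent. The tabular methods of Li et al. (2021) and Xu et al. (2026) store all state–action pairs. Dann et al. (2022) analyze $\epsilon$-greedy exploration without a memory limit.

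## 4 Learners That Realize a Given Capacity

### 4.1 Grouped Evaluation with Navigation

The learner keeps a pessimistic value $\widehat V(s)$, initially $0$, and a joint action $\hat\pi(s)$, initially arbitrary. Set $\widehat V(\bot)=0$. It treats the layers from last to first. For layer $h$ it runs stages $i=1,\dots,I$. Each stage consists of $K_0$ episodes followed by $p-1$ sweeps over them.

Let $\iota$ be an integer confidence parameter, and let $b'$ be the number of counter pairs per state. Appendix C fixes these values. Take the groups of Property 3.2(b) for size $pb'$, and cut each group into $p$ parts of at most $b'$ actions. This partition does not depend on the task and is part of the update rule.

**Evaluation at layer $h$.** Put $N_i=2\iota4^i$.

1. In stage $i$, the visits to $s\in\mathcal S_h$ are divided into consecutive segments, one per group. Segment $l$ lasts $\lceil2N_i/x_l\rceil$ visits and uses $\mu^{(l)}$. The state is *open* until all its segments have ended.
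2. The $k$-th presentation of the stage follows the $k$-th part of every group. When a followed action $u$ is executed in its segment, the learner tosses a coin with mean $(r+\widehat V(s'))/2$.
3. Once $u$ has $N_i$ coins, with a fraction $f$ of ones, the learner computes $\min\{1,2f-2^{-i}\}$. If this exceeds $\widehat V(s)$, it becomes $\widehat V(s)$, and $\hat\pi(s)$ becomes $u$. The coin counters are erased after each segment.

**Navigation before layer $h$.** During live play the learner steers toward open states using scores $w$. Open states have score $1$. Closed states of layer $h$ and $\bot$ have score $0$. Each earlier state starts the stage with $w(s)=1$ and a pointer $j(s)=1$. Put $\lambda=1-1/(2H)$.

1. At such a state the learner uses $\mu_{j(s)}$ and tosses a coin with mean $w(s')$.
2. Visits are grouped into *trials* of length $\lceil8H^2\iota/w(s)\rceil$. A trial *fails* if its fraction of ones is below $\lambda w(s)$.
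3. A failure advances the pointer. If the pointer was $J$, it returns to $1$ and $w(s)$ is multiplied by $\lambda$.

All changes take effect at the end of the episode. At the remaining states any behavior may be used. The trials adapt the delayed optimistic updates of Strehl et al. (2006). The use of pessimism with coverage of a single policy follows Rashidinejad et al. (2021).

**Theorem 4.1.** *Take any menu and $0<\alpha\le1/2$, and let $L=\ln(SJC\,\Gamma(1)/\alpha)$. There is an absolute constant $c_1$ such that, whenever $b\ge c_1L$, the learner above is a $(b,p)$-learner, is $\alpha$-accurate on every task with coverage at most $C$, and plays*
$$K\le c_1\,CS\left(\frac{H^2L^5\,\Gamma(pb)}{\alpha^2}+\frac{H^5L^3J}{\alpha}\right) \tag{6}$$
*episodes.*

The proof is in Appendix C. Let $K^*(b,p)$ be the least number of episodes that suffices for all tasks with horizon $H$, $S$ states and coverage at most $C$. Since $\Gamma\ge A$, Theorems 3.3 and 4.1 give the capacity–sample law.

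**Corollary 4.2.** *If $J\le A$, $S\ge2H-2$, $\alpha\le\min\{c_0,1/\ln A\}$ and $b\ge c_1L$, then*
$$\Omega(1)\cdot\frac{CS\,\Gamma(pb)}{\alpha^2}\ \le\ K^*(b,p)\ \le\ O(H^5L^5)\cdot\frac{CS\,\Gamma(pb)}{\alpha^2}. \tag{7}$$

Within these factors, capacity and replay matter only through their product. For $\epsilon$-greedy exploration, $L=O(n\ln m+\ln(SC/\alpha))$, so the law determines the exponential rate in $n$. Define
$$\varphi(\beta)=-\beta\ln\frac{\beta}{m-1}-(1-\beta)\ln(1-\beta),$$
and let $\mathrm{kl}$ denote binary relative entropy. Note that $n\varphi(\delta)$ is the entropy of an $\epsilon$-greedy behavior.

**Corollary 4.3.** *Fix $m$ and $\epsilon\in(0,1]$, use the $\epsilon$-greedy menu, and let $n\to\infty$ under the conditions of Corollary 4.2, with $S$, $C$ and $1/\alpha$ all $e^{o(n)}$. If $\frac1n\ln(pb)\to\varphi(\beta)$ for some $\beta\in[0,\delta]$, then*
$$\frac1n\ln K^*(b,p)\ \longrightarrow\ \ln m+\mathrm{kl}(\beta\,\|\,\delta). \tag{8}$$
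*If $\liminf\frac1n\ln(pb)\ge\varphi(\delta)$, the limit is $\ln m$.*

The proof is in Appendix D. Below the threshold $e^{n\varphi(\delta)}$, every exponential increase in capacity saves exponentially many episodes. Above it, the exponent no longer improves. For $\epsilon<1$ the threshold is exponentially smaller than the complete table.

### 4.2 When the Cost Accumulates across Transitions

In Eq. 7 the penalty $\Gamma(pb)/\Gamma(A)$ appears once, whatever the horizon. The learner achieves this by remembering a good behavior at each state, which takes only $\log_2J$ bits. If behaviors are too numerous to remember, the conclusion can fail.

**Proposition 4.4.** *Let $4\le k\le\sqrt A$, and let the menu consist of the uniform distributions on all $k$-element subsets of $\mathcal U$. There is a family of deterministic tasks with $S=H$ and coverage $1$ on which:*

*(a) every $\frac12$-accurate $(b,p)$-learner, for any $p$, plays at least $\frac18\left(\frac{k}{2b}\right)^{H-1}$ episodes;*

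*(b) if $b\ge k\log_2(A+1)$, then $H\lceil A\ln(2kH)\rceil$ episodes suffice for $\frac12$-accuracy, without replay.*

The proof is in Appendix E. For this menu $\Gamma(b)/\Gamma(A)=\max\{1,k/b\}$. Up to a constant per step, the single-step penalty is therefore paid at every transition. Some restriction on the menu is needed in Corollary 4.2.

## 5 Conclusions

Under the conditions of Corollary 4.2, the worst-case value of representational capacity is determined by one function of the exploration menu. For $\epsilon$-greedy exploration, capacity improves the sample exponent until its logarithm reaches the entropy of the exploration.

The results are minimax statements, so structured tasks can be much easier. The upper bound assumes full observability and does not charge for computation or for the fixed partition. We do not claim that gradient training attains it. The exact dependence on $H$ and the effect of free random-access replay remain open.

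## REFERENCES

A. Agarwal, S. Khanna, and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. arXiv:2205.00984, 2022.

Anonymous. Towards completely expressive capacity of mixed multi-agent Q value function. Manuscript under double-blind review.

S. Assadi and C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. arXiv:2004.04666, 2020.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

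S. Chen and T. Peng. Multi-agent Markov entanglement. arXiv:2506.02385, 2025.

Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT*, 2018.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. arXiv:2206.09421, 2022.

Z. Dou, J. G. Kuba, and Y. Yang. Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning. arXiv:2202.04868, 2022.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

G. Li, L. Shi, Y. Chen, and Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645, 2021.

L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 1975.

T. Rashid et al. Monotonic value function factorisation for deep multi-agent reinforcement learning. *JMLR*, 2020.

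P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. In *NeurIPS*, 2021.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. In *ICML*, 2006.

P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.

L. Tao et al. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.

J. Wang, Z. Ren, T. Liu, Y. Yu, and C. Zhang. QPLEX: Duplex dueling multi-agent Q-learning. arXiv:2008.01062, 2020.

J. Wang, Z. Ren, B. Han, J. Ye, and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. In *NeurIPS*, 2021.

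L. Xu, K. Bi, and W. Chang. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.

## A Properties of the Representation Cost

**Proof of Property 3.2.** (a) Monotonicity is immediate, and $D=\mathcal U$ gives $\Gamma\ge A$. A set of size at most $M$ splits into at most $\lceil M/M'\rceil$ sets of size at most $M'$. Hence $\rho(D,M)\le\lceil M/M'\rceil\rho(D,M')$.

(b) We cover greedily, as in Lovász (1975). Let $D$ be the set of actions not yet assigned. Choose a behavior $\mu$ and $F\subseteq D$ with $|F|\le M$ and $\mu(F)\ge|D|/\Gamma(M)$. Sort the probabilities of the elements of $F$ as $y_1\ge y_2\ge\cdots$. Since $\sum_{i\le A}1/i\le1+\ln A$, some $i$ satisfies $iy_i\ge\mu(F)/(1+\ln A)$. Make the first $i$ elements a group with behavior $\mu$. Its contribution is
$$1/y_i\le(1+\ln A)\,\Gamma(M)\,i/|D|.$$
Since $i/|D|\le\sum_{a=|D|-i+1}^{|D|}1/a$, the fractions $i/|D|$ sum to at most $1+\ln A$ over all groups. $\square$

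**Proof of Eq. 4.** Identify $\mathcal U$ with $\mathbb Z_m^n$. The behaviors are the translates of one distribution $\nu$, whose largest atom is $(1-\delta)^n$. This gives the bounds on $\nu_M$. Let $Z$ consist of the $\min(M,A)$ largest atoms. For any $D$ and a uniform greedy action $c$,
$$\mathbb E_c\sum_{z\in Z}\nu(z)\,\mathbb I(c+z\in D)=\nu_M|D|/A.$$
Thus $\rho(D,M)\ge\nu_M|D|/A$, with equality for $D=\mathcal U$. $\square$

**Proof of Eq. 5.** Sort the probabilities as $y_1\le\dots\le y_A$. Taking the $i$ least likely actions as $D$ gives $\Gamma(M)\ge1/y_1$ and $\Gamma(M)\ge i/(My_i)$. Summing $1/y_i\le M\Gamma(M)/i$ proves the lower bound.

For the upper bound, $|D|\le M$ gives $|D|/\rho(D,M)\le1/y_1$. If $|D|>M$, the arithmetic–harmonic mean inequality gives
$$\rho(D,M)\ge \frac{M\mu(D)}{|D|}\ge \frac{M|D|}{\sum_{u\in D}1/\mu(u)}.\qquad\square$$

## B Proof of Theorem 3.3

Write $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance. We use the standard facts that $\mathrm{TV}\le d$, $d^2\le\mathrm{KL}$ and $d^2\le\chi^2$, and that $d^2$ is jointly convex and does not increase under processing.

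### B.1 The Hard Tasks

Put
$$M=pb,\quad S'=S-H+1\ge S/2,\quad W=S'M,$$
$$\Delta=8\alpha,\quad t=\Big\lfloor\frac1{2\Delta}\Big\rfloor,\quad\theta=1+\frac{\ln A}{t}.$$
Take $c_0$ small enough that $\Delta\le1/12800$. Then $t\ge2$, $e^\theta\le eA^{32\alpha}$ and $\mathrm{kl}(\frac12\|\frac12+\Delta)\le4\Delta^2$.

Choose $D$ attaining Eq. 2, and delete one element if $D=\mathcal U$. There is now an action $u_0\notin D$, and $\rho:=\rho(D,M)$ satisfies $|D|/\rho\ge\Gamma(M)/2$.

Each of the first $H-1$ layers has one state and gives no reward. Let $u^\circ$ attain the minimum defining $q$. Executing $u^\circ$ moves to the next layer. Any other action moves on with probability $\zeta$ and otherwise ends the episode, where $\zeta\in[0,1]$ solves
$$(q+(1-q)\zeta)^{H-1}=1/C.$$
The last layer has $S'$ states and is entered at a uniform state. An optimal policy reaches it surely, and the best choice of behaviors reaches it with probability $1/C$. The earlier states are reachable with probability at least $1/C$, so Eq. 1 holds.

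Rewards in the last layer are Bernoulli. A task $z$ specifies, for each state there, either that it is *blank* or that one action of $D$ is *planted*. The mean reward is $\frac12+\Delta$ for a planted action, $\frac12+\frac\Delta2$ for $u_0$, and $\frac12$ otherwise.

Let $X=\mathcal S_H\times D$, and let $X_z\subseteq X$ contain the pairs whose state is blank. For $x\in X_z$, let $z+x$ be the task obtained by planting $x$. Put $g=\rho/C$.

Any behavior gives a set $F'\subseteq D$ probability at most $(1+|F'|/M)\rho$. Averaging over the last state shows that, for every $F\subseteq X$,
$$\Pr(\text{the next episode executes a pair in }F\mid\text{past})\le g\,(1+|F|/W). \tag{9}$$

**Lemma B.1.** *Let $P_z$ be the law of the output on task $z$. For every $z$,*
$$\sum_{x\in X_z}d^2(P_z,P_{z+x})\le1600\Delta^2\big(t|X|+4e^\theta gK\big).$$

If $M\ge|D|$, an episode executes a pair of $X$ with probability at most $g$. The chain rule for KL then bounds the sum by $4\Delta^2gK$, which proves the lemma. In B.2 and B.3 we assume $M<|D|$, so that $W\le|X|$.

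### B.2 Reduction to One Block

Put $\ell_0=tW/(2e^\theta g)$ and $\ell=\max\{1,\lfloor\ell_0\rfloor\}\ge\ell_0/2$. Divide the episodes into $R$ consecutive blocks of length $\ell$, the last possibly shorter. Then
$$R\le1+4e^\theta gK/(tW). \tag{10}$$

Give each block $a$ an independent input $\omega_a$. It contains an i.i.d. reward tape for each last-layer state–action pair, read in order. It also contains all other randomness used when the block's episodes are played or replayed.

The *transcript* records the memory whenever training passes from one block to another, and at the end. Regard each record as a message from the block being left. The order of the senders is fixed by the schedule.

Each block sends at most $2p$ messages. At most $p$ follow a presentation of its last episode. Every other message precedes a sweep that starts in an earlier block. That sweep presents the block's first episode again, so this happens fewer than $p$ times. A block therefore sends at most $2pSb\le4W$ bits.

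Fix $x\in X_z$. For a set $E$ of blocks, let $P^x_E$ be the law of the transcript when the tape of $x$ has mean $\frac12+\Delta$ in the blocks of $E$ and everything else follows $z$. Write $P_\emptyset$ for the common law when $E$ is empty.

A block's messages are determined by its own input and the preceding transcript. The probability of a transcript is therefore a product of one factor per block. For disjoint $E,E'$ this gives
$$P^x_E\,P^x_{E'}=P_\emptyset\,P^x_{E\cup E'},\qquad\text{so}\qquad d^2(P^x_E,P^x_{E'})=d^2(P_\emptyset,P^x_{E\cup E'}). \tag{11}$$

We now repeat the argument of Jayram (2009). Add empty blocks until their number is a power of two. Given a partition into an even number $k$ of sets $E_i$, put $v_i=\sqrt{P^x_{E_i}}-\sqrt{P_\emptyset}$. Then
$$\sum_{i<i'}\|v_i-v_{i'}\|^2\le k\sum_i\|v_i\|^2.$$
A random perfect matching contains each pair with probability $1/(k-1)$. By Eq. 11, the sets can thus be merged in pairs while multiplying $\sum_i d^2(P_\emptyset,P^x_{E_i})$ by at most $k/(k-1)$. Start from single blocks and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. Since the output is obtained from the transcript,
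$$d^2(P_z,P_{z+x})\le4\sum_{a=1}^R d^2(P_\emptyset,P^x_{\{a\}}). \tag{12}$$

### B.3 Information Leaving One Block

Fix a block $a$ and condition on the inputs of all other blocks. The transcript is now determined by the messages $y$ of block $a$, which take at most $2^{4W}$ values. Define three conditional laws:

- $P$, under task $z$;
- $Q_x$, where the first $t$ entries of the tape of $x$ have mean $\frac12+\Delta$;
- $Q'_x$, where the whole tape of $x$ has that mean.

Distances below are between the induced laws of $y$.

**Initial samples.** Encode the first $t$ entries of the tape of $x$ as signs $\sigma_{x,i}$. The density of $Q_x$ with respect to $P$ is
$$\Lambda_x=\prod_{i\le t}(1+2\Delta\sigma_{x,i})\le e.$$
Under $P$, the $\Lambda_x$ for $x\in X_z$ are independent with mean $1$. Changing one sign changes $\Lambda_x$ by at most $4e\Delta$. The bounded-differences inequality gives, for every real vector $\xi$,
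$$\mathbb E\exp\sum_x\xi_x(\Lambda_x-1)\le\exp(v\|\xi\|^2/2),\qquad v=30\Delta^2t.$$

Let $\eta_x(y)=\mathbb E[\Lambda_x-1\mid y]$. By Jensen's inequality,
$$\exp\langle\xi,\eta(y)\rangle\le\exp(v\|\xi\|^2/2)/P(y).$$
Taking $\xi=\eta(y)/v$ gives $\|\eta(y)\|^2\le2v\ln(1/P(y))$. Since $Q_x(y)=P(y)(1+\eta_x(y))$, the bound $d^2\le\chi^2$ yields
$$\sum_xd^2(P,Q_x)\le\sum_yP(y)\|\eta(y)\|^2\le2v\cdot4W\ln2\le180\Delta^2tW. \tag{13}$$

**Excess samples.** Let $N_x$ count the executions of $x$ in the block, and put $N_F=\sum_{x\in F}N_x$. The total excess is
$$Y=\sum_{x\in X}(N_x-t)_+=\max_{F\subseteq X}(N_F-t|F|).$$
We claim $\mathbb E_PY\le tW$. If $\ell=1$, then $Y=0$. Otherwise $\ell\le\ell_0$. Eq. 9 remains valid under our conditioning, because each episode uses fresh randomness. For each fixed $F$ it gives
$$\mathbb E e^{\theta N_F}\le\exp\big(\ell e^\theta g(1+|F|/W)\big)\le e^{t(W+|F|)/2}.$$
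Sum over $F$ and use $\theta t=t+\ln A$ and $|X|\le S'A$:
$$\mathbb Ee^{\theta Y}\le e^{tW/2}\big(1+e^{t/2-\theta t}\big)^{|X|}\le e^{tW/2+S'}\le e^{tW}.$$
Jensen's inequality and $\theta\ge1$ prove the claim.

The laws $Q_x$ and $Q'_x$ differ only on tape entries after the first $t$. The chain rule for KL and $\Lambda_x\le e$ give
$$\sum_xd^2(Q_x,Q'_x)\le4\Delta^2\sum_x\mathbb E_{Q_x}(N_x-t)_+\le4e\Delta^2\,\mathbb E_PY\le11\Delta^2tW. \tag{14}$$

Combine Eqs. 13 and 14 by the triangle inequality, and remove the conditioning by convexity. This gives
$$\sum_xd^2(P_\emptyset,P^x_{\{a\}})\le400\Delta^2tW.$$
Eqs. 10 and 12, together with $W\le|X|$, now prove Lemma B.1. $\square$

### B.4 Conclusion

Draw $z$ by making each last-layer state independently blank with probability $\frac12$, and otherwise planting a uniform action of $D$. Say that the learner *errs* at $s$ if $s$ is blank and $\hat\pi(s)\ne u_0$, or if $s$ is planted and $\hat\pi(s)=u_0$.

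The return of $\hat\pi$ is at most the average of its mean rewards over the last layer. Each error therefore costs at least $\Delta/(2S')$. For $x=(s,u)$ with $u$ uniform in $D$,
$$\Pr(\text{error at }s)\ge\tfrac12\big(1-\mathbb E[d(P_z,P_{z+x})\mid s\text{ blank}]\big).$$
By Cauchy–Schwarz, the expected loss is at least $\frac\Delta4(1-\sqrt\psi)$, where Lemma B.1 gives
$$\psi:=\frac2{|X|}\,\mathbb E_z\sum_{x\in X_z}d^2(P_z,P_{z+x})\le1600\Delta+\frac{12800\Delta^2e^\theta gK}{|X|}.$$
Accuracy $\alpha=\Delta/8$ forces $\psi\ge\frac14$. Since $1600\Delta\le\frac18$,
$$K\ge\frac{|X|}{102400\,\Delta^2e^\theta g}.$$
Finally, $|X|/g=CS'|D|/\rho\ge CS\,\Gamma(M)/4$ and $e^\theta\le eA^{32\alpha}$. This proves Eq. 3. $\square$

## C Proof of Theorem 4.1

### C.1 Parameters and Memory

Write $\Gamma=\Gamma(pb)$. For sufficiently large absolute constants $c_2,c_3$, set
$$I=\Big\lceil\log_2\frac{8H}\alpha\Big\rceil,\qquad b'=\Big\lfloor\frac b{c_2\iota}\Big\rfloor,\qquad K_0=\Big\lceil c_3CS\Big(\frac{H\iota^4\Gamma}{\alpha^2}+\frac{H^4\iota^2J}\alpha\Big)\Big\rceil .$$
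Then take $\iota=\lceil cL\rceil$, with the absolute constant $c$ so large that
$$e^\iota\ge16\,HISAJCK_0/\alpha. \tag{15}$$
This is possible because $H\le S$ and $A\le\Gamma\le\Gamma(1)$, so the right side is polynomial in $e^L$ and $\iota$. A large $c_1$ ensures $b'\ge1$.

Each state stores $2b'+O(1)$ integers of $O(\iota)$ bits. These are the coin and visit counters, the pointer, the exponent of $w(s)$, the action $\hat\pi(s)$, and the stage and count defining $\widehat V(s)$. They fit in $b$ bits for large $c_2$. Visit counters are recomputed in each sweep, and each episode is presented $p$ times. The total $K=HIK_0$ satisfies Eq. 6.

By Property 3.2(a), $\Gamma(pb')=O(\iota\Gamma)$. By Property 3.2(b), the number of visits that closes a state in stage $i$ is
$$T_i=\sum_l\lceil2N_i/x_l\rceil=O(\iota^4\,4^i\,\Gamma). \tag{16}$$

### C.2 Navigation

**Lemma C.1.** *Let $F_{h,i}$ be the set of states still open at the end of stage $i$ for layer $h$. Then*
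$$\mathbb E\,\mathrm{reach}(F_{h,i})\le\frac{4|\mathcal S_h|T_i+144\,SJH^3\iota^2}{K_0}+SK_0e^{-\iota}.$$

*Proof.* Let $w_k$ be the scores during episode $k$ of the stage. They are non-increasing in $k$. Let $(P_jw)(s)$ be the expected score of the successor of $s$ under $\mu_j$. Define
$$Y_a=\mathbb E\sum_{k\le K_0}w_k(s^k_a),$$
where $s^k_a$ is the layer-$a$ state of episode $k$, or $\bot$ if the episode has ended.

*Lower bound on $Y_1$.* Call a failed trial at score $v$ *unlucky* if the conditional mean $(P_jw_k)(s)$ of its coin was at least $v$ at every visit. By the multiplicative Chernoff bound for adapted coins, a given trial of length $N$ is unlucky with probability at most $\exp(-(1-\lambda)^2vN/2)\le e^{-\iota}$. There are at most $SK_0$ trials.

Suppose none is unlucky. When a score drops from $v$ to $\lambda v$, every behavior has failed a trial at score $v$. By monotonicity, $(P_jw_k)(s)<v$ for all $j$ from then on. Hence, at all times and all states before layer $h$,
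$$w_k(s)\ge\lambda\max_j(P_jw_k)(s).$$
Also $w_k=1$ on $F_{h,i}$. Backward induction and $\lambda^H\ge\frac12$ show that the mean of $w_k$ under the initial distribution is at least $\frac12\mathrm{reach}(F_{h,i})$. Therefore
$$Y_1\ge\tfrac12K_0\big(\mathbb E\,\mathrm{reach}(F_{h,i})-SK_0e^{-\iota}\big). \tag{17}$$

*Upper bound on $Y_1$.* In a completed trial that does not fail, the coins sum to at least $\lambda$ times the sum of $w_k(s)$ over its visits. In any trial, the latter sum is at most $9H^2\iota$.

A trial can be completed only at a score of at least $1/K_0$. There are at most $1+2H\ln K_0\le3H\iota$ such scores, each with at most $J$ failures. Each state thus has at most $4H\iota J$ failed or unfinished trials. The coins tossed in layer $a$ have expected sum $Y_{a+1}$, so
$$Y_{a+1}\ge\lambda Y_a-36\,|\mathcal S_a|JH^3\iota^2\qquad(a<h).$$
Each state of layer $h$ is open for at most $T_i$ visits, so $Y_h\le|\mathcal S_h|T_i$. It follows that
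$$\tfrac12Y_1\le|\mathcal S_h|T_i+36\,SJH^3\iota^2.$$
Together with Eq. 17, this proves the lemma. $\square$

### C.3 Evaluation

While layer $h$ is treated, $\widehat V$ is already final on layer $h+1$. Put $y(s,u)=\mathbb E[r+\widehat V(s')\mid s,u]$.

In stage $i$, the coins of $(s,u)$ form an initial part of an i.i.d. sequence with mean $y(s,u)/2$. By Hoeffding's inequality, an estimate with $|2f-y(s,u)|>2^{-i}$ is produced with probability at most $2e^{-\iota}$. Likewise, the actions within a segment form an initial part of an i.i.d. sequence. By Chernoff's inequality, the segment of $u$ is completed with fewer than $N_i$ executions of $u$ with probability at most $e^{-N_i/4}\le e^{-\iota}$.

By Eq. 15, the probability that any of these events occurs is at most $3SAIe^{-\iota}\le\alpha/4$. Suppose none occurs.

Then $\widehat V(s)\le y(s,\hat\pi(s))$ everywhere. Backward induction gives $\widehat V\le V^{\hat\pi}$, and hence $y\le1$. Put
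$$e(s)=y(s,\pi^*(s))-\widehat V(s)\le1.$$
A state that closes in stage $i$ has $e(s)\le2\cdot2^{-i}$. Considering the first stage in which $s\in\mathcal S_h$ stays open, if there is one, gives
$$e(s)\le2\cdot2^{-I}+4\sum_{i\le I}2^{-i}\,\mathbb I(s\in F_{h,i}).$$
Telescoping along a trajectory of $\pi^*$ and applying Eq. 1,
$$\mathrm{ret}(\pi^*)-\mathrm{ret}(\hat\pi)\le\sum_s\Pr\nolimits_{\pi^*}(\text{visit }s)\,e(s)\le2H2^{-I}+4C\sum_{h,i}2^{-i}\,\mathrm{reach}(F_{h,i}).$$

The first term is at most $\alpha/4$. By Lemma C.1 and Eq. 16, the expectation of the second is at most
$$O\!\left(\frac{CS}{K_0}\Big(\frac{H\iota^4\Gamma}\alpha+H^4\iota^2J\Big)\right)+4HCSK_0e^{-\iota}\le\frac\alpha4+\frac\alpha4,$$
by the choice of $c_3$ and Eq. 15. The excluded events contribute at most $\alpha/4$, since the loss never exceeds $1$. The expected loss is therefore at most $\alpha$. $\square$

## D Proof of Corollary 4.3

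Since $H\le S$ and $L=O(n)$, Eqs. 4 and 7 give $\ln K^*=n\ln m-\ln\nu_{pb}+o(n)$.

A joint action at Hamming distance $i$ from the greedy one has probability $(\epsilon/m)^i(1-\delta)^{n-i}$, which is non-increasing in $i$. By Stirling's formula, the Hamming ball of radius $\beta n+o(n)$ has $e^{n\varphi(\beta)+o(n)}$ elements when $\beta\le(m-1)/m$. It has probability $e^{-n\,\mathrm{kl}(\beta\|\delta)+o(n)}$ when $\beta\le\delta$.

The function $\varphi$ is continuous and strictly increasing on $[0,(m-1)/m]$. For $\beta<\delta$, the $pb$ most likely actions therefore lie between two balls of radius $\beta n+o(n)$, which gives Eq. 8. If $\liminf\frac1n\ln(pb)\ge\varphi(\delta)$, they contain a ball of radius $\delta n-o(n)$, so $\nu_{pb}=e^{-o(n)}$. This also covers $\beta=\delta$. $\square$

## E Proof of Proposition 4.4

Each layer $h$ has one state and a hidden $k$-element set $Z_h\subseteq\mathcal U$. An action outside $Z_h$ ends the episode with no reward. An action in $Z_h$ moves to the next layer, or earns reward $1$ if $h=H$. The behaviors that are uniform on the sets $Z_h$ reach every state surely, so the coverage is $1$.

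(a) Draw the sets $Z_h$ independently and uniformly. Fix an episode index. For each possible memory content $y$ at its start, let $f_y(Z)$ be the probability that the episode reaches layer $H$. Then $\mathbb E_Zf_y^b$ is the probability that $b$ runs from $y$, independent given $Z$, all reach that layer.

Reveal these runs in order, conditioning on success so far. At layer $h<H$, at most $b-1$ members of $Z_h$ have been revealed. Any behavior executes one of them with probability at most $(b-1)/k$. Any other action belongs to $Z_h$ with conditional probability at most $k/A\le1/k$. Hence $\mathbb E f_y^b\le(b/k)^{b(H-1)}$. There are $2^{Hb}$ memory contents, so
$$\mathbb E\max_yf_y\le\Big(\sum_y\mathbb Ef_y^b\Big)^{1/b}\le2\,(2b/k)^{H-1}.$$

This bounds the probability that the episode reaches layer $H$, however its starting memory was computed. The event that no episode reaches layer $H$, and the output on that event, do not depend on $Z_H$. Therefore
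$$\mathbb E\,\mathrm{ret}(\hat\pi)\le2K(2b/k)^{H-1}+k/A.$$
The optimal return is $1$ and $k/A\le\frac14$, so $\frac12$-accuracy requires $K\ge\frac18\big(k/(2b)\big)^{H-1}$.

(b) Learn the sets in order, storing each as a list of at most $k$ actions. In phase $h$, use the stored sets in the earlier layers and a uniformly random behavior in layer $h$. The action executed there is uniform on $\mathcal U$. If the earlier phases succeeded, then after $\lceil A\ln(2kH)\rceil$ episodes some member of $Z_h$ remains unseen with probability at most $1/(2H)$. With probability at least $\frac12$ all the sets are found, and choosing one member of each gives an optimal policy. $\square$
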